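\documentclass[12pt]{report}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\NW}{\hat f_{NW}}
\newcommand{\GNW}{\hat f_{GNW}}
\newcommand{\SGNW}{\hat f_{SGNW}}

\title{The Price of Random Edges:\\ Matching the Nadaraya-Watson Estimator on Arbitrary Latent Position Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
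On a latent position graph, the average of the labels of a node's neighbours is a noisy version of the Nadaraya-Watson estimator whose weights are the unobserved edge probabilities. When these probabilities are small, the neighbour average can be worse by a power of the sample size. We ask how much of this loss is unavoidable. We construct an estimator, computed from the graph and the labels by one eigendecomposition, whose integrated risk is at most that of Nadaraya-Watson times a constant arbitrarily close to one, plus two remainders. The first is the sampling variance of the \emph{noiseless} neighbour average, and the second is the probability that the node is isolated. No estimator can avoid either of them. The latent space, the symmetric kernel and the bounded regression function are arbitrary.
\end{abstract}

\tableofcontents

\chapter{Introduction}

Consider a random graph on $n+1$ nodes with hidden positions $X_i$, in which $i$ and $j$ are joined with probability $k(X_i,X_j)$. We see the adjacency matrix $[a_{ij}]$ and the labels $Y_1,\dots,Y_n$, and we wish to predict the label of the last node. Two averages suggest themselves:
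\begin{equation}\label{two}
\GNW=\frac{\sum_{j=1}^n a_{n+1,j}Y_j}{\sum_{j=1}^n a_{n+1,j}},
\qquad
\NW=\frac{\sum_{j=1}^n k(X_{n+1},X_j)Y_j}{\sum_{j=1}^n k(X_{n+1},X_j)},
\end{equation}
with $0/0=0$. The first is the \emph{Graphical Nadaraya-Watson} (GNW) estimator of Gjorgjevski \cite{Gjo}. The second is the \emph{Nadaraya-Watson} (NW) estimator, which serves as the benchmark in that work. It is an oracle, since its weights are not observed.

The two behave very differently under percolation. If each edge is kept with probability $\alpha$, then $k$ becomes $\alpha k$. This leaves NW unchanged, whereas GNW is left with a fraction $\alpha$ of its labels. Has the information been destroyed, or can it be recovered from the rest of the graph? In other words, \emph{is there one estimator that sees only the graph and the labels, and is as accurate as NW whatever the kernel?} We show that there is, up to two remainder terms which we prove to be necessary.

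\section{Nonparametric Regression}
We assume that
\[
Y_i=f(X_i)+\epsilon_i,\qquad \|f\|_\infty\le B,
\]
where the $\epsilon_i$ are i.i.d., centered, of variance $\sigma^2$, and independent of the positions and edges. The standard example has positions in $\mathbb R^d$, an $a$-H\"older function $f$ with $0<a\le1$, and the convolutional kernel
\begin{equation}\label{conv}
k(x,z)=\alpha_nK\Big(\frac{x-z}{h_n}\Big).
\end{equation}
Under the usual conditions, the risk bounds for NW \cite{GKKW} and GNW \cite{Gjo} are of order
\[
h_n^{2a}+\frac1{nh_n^d}\qquad\text{and}\qquad h_n^{2a}+\frac1{n\alpha_nh_n^d}
\]
respectively. The last denominator is the order of the expected degree, and \cite{Gjo} shows that the variance of GNW is indeed this large. At the optimal bandwidth $h_n=n^{-1/(2a+d)}$, GNW therefore needs degrees of order $n^{2a/(2a+d)}$ to reach the minimax rate $n^{-2a/(2a+d)}$ \cite{Sto}. We will see that degree $\frac{2a}{2a+d}\log n-O(1)$ is necessary and sufficient for this rate. At that threshold the graph still has polynomially many isolated nodes on average.

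\section{Background on Sparse Latent Position Models}
The Latent Position Model (LPM) goes back to \cite{HRH}. After \cite{Gjo}, the closest work to ours is \cite{GKBC}, which improves on GNW by inserting estimated latent distances into NW. That method needs a geometry to recover. It is analysed for $\alpha_n=1$, and the case $\alpha_n\to0$ is left open. Spectral methods give consistent classification for fixed universal kernels \cite{TSP}, and minimax regression rates on neighbourhood graphs built from observed covariates \cite{GBT}. We know of no earlier comparison with NW of the kind proved here, for general kernels or for \eqref{conv} with $\alpha_n\to0$.

One might try to approximate the NW weights by the GNW weights in operator norm. The concentration theorem of Oliveira \cite{Oli} covers percolation on any graph, but requires all expected degrees to exceed a large multiple of $\log n$. The regularization results of \cite{LLV} reach lower degrees, but their scale is $n\sup k$, which for \eqref{conv} exceeds the degree by a factor of order $h_n^{-d}$. We will instead \emph{count} the directions in which the approximation fails, since each of them adds only $O(\sigma^2/n)$ to the risk.

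Several ingredients are borrowed. Replacing a linear smoother $P$ by the symmetric smoother $I-[(I-P)^\top(I-P)]^{1/2}$ is an idea of Cohen \cite{Coh}. Giving the test point a provisional label and then using exchangeability is as in Forster and Warmuth \cite{FW}. For Erd\H os-R\'enyi graphs, Hoffman, Kahle and Paquette \cite{HKP} obtain a spectral gap below the connectivity threshold from the fact that nodes of very low degree are far apart, and we adapt that idea to arbitrary edge probabilities. We also use a moment inequality of Lata\l a, van Handel and Youssef \cite{LHY}, recalled as Theorem \ref{lhy}.

\section{Framework and Notation}\label{framework}
Put $m=n+1$. The positions $X_1,\dots,X_m$ are i.i.d.\ with law $\mu$ on a measurable space, and $k$ is symmetric and measurable with values in $[0,1]$. All of $\mu$, $k$ and $f$ may depend on $n$. Write $k_{ij}=k(X_i,X_j)$ for $i\ne j$ and $k_{ii}=a_{ii}=0$. Given the positions, the $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables with means $k_{ij}$. We write $i\sim j$ if $a_{ij}=1$, and set
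\[
D_i=\sum_ja_{ij},\qquad \delta_i=\sum_jk_{ij},\qquad P_{ij}=\frac{a_{ij}}{D_i},\qquad W_{ij}=\frac{k_{ij}}{\delta_i}.
\]
Thus $\GNW=(PY)_m$ and $\NW=(WY)_m$. The \emph{integrated risk} of a prediction $\hat f$ is $\R(\hat f)=\E(\hat f-f(X_m))^2$. Its \emph{pointwise risk} at $x$ is the same expectation given $X_m=x$.

Following \cite{Gjo}, let $c_n(x)=\int k(x,z)\mu(dz)$ and $d_n(x)=nc_n(x)$. A neighbour of a node at $x$ has position distributed as $\nu_x(dz)=k(x,z)\mu(dz)/c_n(x)$. Let $b_n(f,x)$ and $s_n^2(x)$ be the mean and variance of $f$ under $\nu_x$, both zero if $c_n(x)=0$, and let $b_n(x)=b_n(f,x)-f(x)$ be the \emph{bias proxy}. Our two remainders are
\begin{equation}\label{remainders}
S_n=\E\Big[\frac{s_n^2(X_m)}{D_m}\,\II(D_m>0)\Big],\qquad \pi_n=\PP(D_m=0).
\end{equation}
Neither involves the label noise. We also use $\bar\pi_n=\E e^{-\delta_m}\ge\pi_n$.

\paragraph{The estimator} Fix a small $\eta>0$ and put $\ell=\eta^{-4}$. The \emph{load} of node $j$ is
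\[
u_j=\sum_{i\sim j:\,D_i>\ell}D_i^{-2}.
\]
Nodes of large load are hubs, whose labels enter many neighbour averages. Let
\[
J_1=\{j:D_j\le\ell\},\qquad J_2=\{j:u_j\le1\text{ and $j$ has a neighbour in }J_1\},\qquad J=J_1\cup J_2 .
\]
For $g\in\mathbb R^m$ define
\begin{gather*}
Q_1(g)=\|g-Pg\|^2,\qquad
Q_2(g)=\sum_{i:\,D_i>\ell}\frac1{D_i^2}\sum_{j\sim i}(g_j-g_i)^2,\qquad
Q_3(g)=\sum_{i\in J}(g-Pg)_i^2,\\
Q=Q_1+\eta^{-3}Q_2+\eta^{-2}Q_3 .
\end{gather*}
The main term $Q_1$ is the total error of GNW on the noiseless signal $g$. The terms $Q_2$ and $Q_3$ protect against hubs and against nodes of low degree. Let $M$ be the symmetric matrix with $g^\top Mg=(1+\eta)^2Q(g)$, and let
\[
H=(I-M^{1/2})_+ ,
\]
where the positive part is applied to the eigenvalues. The \textbf{Spectral GNW} (SGNW) estimator fills in the missing label by GNW and then applies $H$:
\begin{equation}\label{sgnw}
\SGNW=\sum_{j=1}^nH_{mj}Y_j+H_{mm}\GNW .
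\end{equation}
The parameter $\eta$ sets the leading constant in our bound. It need not be tuned to $n$, $\mu$, $k$, $f$ or $\sigma$.

\paragraph{Notation} We write $\E_X$ and $\PP_X$ for conditioning on all positions, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf f$ for the vector $(f(X_i))_{i\le m}$. The letter $C$ denotes absolute constants, and $C_\eta$ denotes constants depending only on $\eta$. Both may change from line to line. Throughout, $\eta\le\eta_0$ for a sufficiently small absolute constant $\eta_0<1/20$.

\section{Outline}
\subsection*{Chapter \ref{general}}
For an arbitrary LPM with $\sigma>0$, we prove in Theorem \ref{main} that
\[
\R(\SGNW)\le(1+C\sqrt\eta)\,\R(\NW)+C'(S_n+\pi_n)\qquad(n\ge n_0),
\]
where $C'$ and $n_0$ depend only on $\eta$, $B$ and $\sigma$. The matrix $H$ inherits the bias of GNW by construction. The work lies in showing that it has the variance of NW.

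\subsection*{Chapter \ref{rates}}
For convolutional kernels, we deduce that the term $1/(n\alpha_nh_n^d)$ in the GNW bound can be replaced by $1/(nh_n^d)+\pi_n$. We prove a matching minimax lower bound at the optimal bandwidth, for every $\alpha_n$. We then show that neither remainder can be dropped, and that no such theorem holds for the pointwise risk.

\chapter{Statistical properties of SGNW}\label{general}

Sections \ref{exceptional} to \ref{variance} are conditional on the positions, so they apply to any symmetric matrix of edge probabilities $[k_{ij}]$. Our aim there is to compare $P$ with $W$ outside a small number of directions. Apart from a small multiple of $\|W\|_F^2$, the number we can afford is of order
\[
\Gamma=\sum_{i=1}^me^{-\delta_i}.
\]

\section{Exceptional Nodes}\label{exceptional}
Let $\Delta=\lceil\eta^{-5}\rceil$. Call node $i$ \emph{light} if $\delta_i<\Delta$. A node that is not light is \emph{starved} if $D_i<\delta_i/20$, \emph{swollen} if $D_i>8\delta_i$, and \emph{regular} otherwise. Regular nodes have $D_i\ge\Delta/20>\ell$. We will discard light and swollen nodes. Starved nodes can be far more numerous than $\Gamma$, so most of them have to be kept.

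Let $t$ range over $\{\Delta,2\Delta,4\Delta,\dots\}$, and put
\[
A_t=\{i:t\le\delta_i<2t\},\qquad N_{jt}=\sum_{i\in A_t}a_{ij},\qquad \lambda_{jt}=\sum_{i\in A_t}k_{ij},\qquad \gamma_j=\sum_t\frac{\lambda_{jt}}{t^2}.
\]
The number $\gamma_j$ is a population version of the load $u_j$. Note that
\begin{equation}\label{levels}
\sum_j\lambda_{jt}\le2t|A_t|,\qquad \sum_t|A_t|e^{-2t}\le\Gamma,\qquad \sum_{i\text{ not light}}\frac{k_{ij}}{\delta_i^2}\le\gamma_j .
\end{equation}
If $N=\sum_i\chi_i$ is a sum of independent Bernoulli variables with $\E N=\lambda$, then $\chi_i\phi(N)=\chi_i\phi(1+N-\chi_i)$ is a product of independent factors. This is the decoupling trick of \cite{Gjo}. For nondecreasing $\phi\ge0$ it gives
\begin{equation}\label{decouple}
\E[N\phi(N)]\le\lambda\,\E\phi(N+1).
\end{equation}

Let $z_j$ be the number of starved neighbours of $j$. The \emph{exceptional set} $F$ consists of
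\begin{enumerate}
\item[(F1)] the light nodes, the swollen nodes, and all their neighbours;
\item[(F2)] the starved nodes that have a starved neighbour;
\item[(F3)] the nodes $j$ with $z_j\ge2+\gamma_j$;
\item[(F4)] the nodes $j$ with $\lambda_{jt}>2N_{jt}+16t$ for some $t$.
\end{enumerate}
This set is used only in the analysis.

\begin{lemma}\label{faults}
We have $\E_X|F|\le C_\eta\Gamma$. Every $j\notin F$ satisfies
\begin{equation}\label{offF}
\gamma_j\le C(u_j+\eta^5),\qquad z_j\le C(1+u_j).
\end{equation}
Moreover, $\PP_X(j\in J\setminus F)\le C\eta^5$ for every $j$.
\end{lemma}

\begin{proof}
We bound the four parts of $F$ in turn.

(F1) A light node $i$ contributes at most $1+\delta_i\le(1+\Delta)e^{\Delta}e^{-\delta_i}$ in expectation. For any other node, \eqref{decouple} gives
\[
\E_X[(1+D_i)\II(D_i>8\delta_i)]\le e^{-8\delta_i}\E_X[(1+D_i)e^{D_i}]\le e^{-8\delta_i}(1+e\delta_i)e^{(e-1)\delta_i}\le e^{-\delta_i}.
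\]

(F2) Suppose $i$ is not light, and let $D_i'$ be the sum defining $D_i$ with at most two specified terms removed. Since $1-e^{-3}>0.95$,
\[
\PP_X(D_i'<\delta_i/20)\le e^{0.15\delta_i}\,\E_Xe^{-3D_i'}\le e^{0.15\delta_i-0.95(\delta_i-2)}\le\psi_i:=e^{2-0.8\delta_i}.
\]
Put $\psi_i=0$ for light nodes, so that $\sum_i\delta_i^3\psi_i^2\le C\Gamma$. The variables $a_{ij}$, $D_i-a_{ij}$ and $D_j-a_{ij}$ are independent. Hence the expected size of (F2) is at most
\[
\sum_{i,j}k_{ij}\psi_i\psi_j\le\sum_i\delta_i\psi_i^2\le C\Gamma .
\]

(F3) Let $\rho_j=\sum_ik_{ij}\psi_i$, so that $\E_Xz_j\le\rho_j$. For distinct $i,i',j$, the four variables $a_{ij}$, $a_{i'j}$, $D_i-a_{ij}-a_{ii'}$ and $D_{i'}-a_{i'j}-a_{ii'}$ are independent. By Cauchy-Schwarz and \eqref{levels},
\[
\E_X[z_j(z_j-1)]\le\rho_j^2\le\gamma_j\sum_ik_{ij}\delta_i^2\psi_i^2 .
\]
Markov's inequality gives $\PP_X(z_j\ge2+\gamma_j)\le\sum_ik_{ij}\delta_i^2\psi_i^2$. The sum of these bounds over $j$ is $\sum_i\delta_i^3\psi_i^2\le C\Gamma$.

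(F4) The condition forces $\lambda_{jt}>16t$ and $N_{jt}<\lambda_{jt}/2$. By \eqref{levels}, at most $|A_t|$ nodes satisfy the first inequality. For each of them, the second has probability at most $e^{-\lambda_{jt}/8}\le e^{-2t}$ by Chernoff's bound. The total is at most $\Gamma$.

Now let $j\notin F$. Its neighbours are regular or starved. A regular neighbour $i\in A_t$ has $\ell<D_i\le16t$, and there are fewer than $2+\gamma_j$ starved neighbours. Therefore
\[
\gamma_j\le2\sum_t\frac{N_{jt}}{t^2}+\frac{32}\Delta\le512u_j+\frac{2(2+\gamma_j)}{\Delta^2}+\frac{32}\Delta ,
\]
and \eqref{offF} follows.

Finally, a node $j\in J_1\setminus F$ is starved, which has probability at most $\psi_j\le C/\Delta$. If $j\in J_2\setminus F$, then its neighbour in $J_1$ is starved, so $z_j\ge1$, and \eqref{offF} gives $\gamma_j\le C$. Since $\gamma_j$ depends only on the positions, this event has probability at most
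\[
\II(\gamma_j\le C)\,\rho_j\le C\sup_{\delta\ge\Delta}\delta^2e^{2-0.8\delta}\le C/\Delta. \qedhere
\]
\end{proof}

\section{Concentration Outside a Few Directions}
Let $\|\cdot\|_{2p}$ denote the Schatten norm, that is, the $\ell^{2p}$ norm of the singular values.

\begin{theorem}[{\cite[Theorem 2.1]{LHY}}]\label{lhy}
Let $\Xi$ be a symmetric matrix with $\Xi_{ij}=b_{ij}\xi_{ij}$, where the $b_{ij}\ge0$ are fixed and the $\xi_{ij}$, $i\ge j$, are independent standard Gaussians. For every positive integer $p$,
\[
\big(\E\|\Xi\|_{2p}^{2p}\big)^{1/2p}\le2\Big(\sum_i\Big(\sum_jb_{ij}^2\Big)^p\Big)^{1/2p}+5\sqrt{2p}\,\Big(\sum_i\max_jb_{ij}^{2p}\Big)^{1/2p}.
\]
\end{theorem}

We apply this theorem on each degree scale, with $p$ equal to that scale. Define $Z_{ij}=(a_{ij}-k_{ij})/\delta_i$ if $i$ is not light, and $Z_{ij}=0$ otherwise.

\begin{lemma}\label{fluct}
There is a random subspace $U_0\subseteq\mathbb R^m$ with $\E_X\codim U_0\le\Gamma$ such that
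\[
\|Zg\|^2\le C\sum_j(\gamma_j+\eta^5)g_j^2\qquad\text{for all }g\in U_0 .
\]
\end{lemma}

\begin{proof}
Fix $t$, and let $T$ be the $A_t\times[m]$ matrix with entries $(a_{ij}-k_{ij})/\sqrt{t+\lambda_{jt}}$. Write $T=T^++T^-$, where the two parts keep the entries with $j>i$ and $j<i$ respectively. Each part has independent centered entries. By Gaussian symmetrization,
\[
\E_X\|T^\pm\|_{2t}^{2t}\le(2\pi)^t\,\E_X\|\widetilde T^\pm\|_{2t}^{2t},
\]
where $\widetilde T^\pm$ has entries $\xi_{ij}a_{ij}/\sqrt{t+\lambda_{jt}}$ in the same positions, with independent standard Gaussians $\xi_{ij}$.

Condition on the graph and apply Theorem \ref{lhy} with $p=t$ to the symmetric matrix whose off-diagonal blocks are $\widetilde T^\pm$ and its transpose. This matrix has at most $2\sum_{i\in A_t}D_i$ nonzero coefficients, each at most $t^{-1/2}$. We obtain
\begin{equation}\label{schatten}
\E_X\|T\|_{2t}^{2t}\le C^t\,\E_X\Big[\sum_{i\in A_t}\Big(\frac{D_i}t\Big)^t+\sum_j\Big(\frac{N_{jt}}{t+\lambda_{jt}}\Big)^t+\sum_{i\in A_t}D_i\Big].
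\end{equation}
Inequality \eqref{decouple} implies $\E(N+s)^r\le(\lambda+s)\E(N+s+1)^{r-1}$ for $s\ge0$ and integers $r\ge1$. Iterating gives $\E N^t\le\lambda(\lambda+t)^{t-1}$. Hence the three sums in \eqref{schatten} have expectations at most $3^t|A_t|$, $\sum_j\lambda_{jt}/t\le2|A_t|$ and $2t|A_t|$. Thus $\E_X\|T\|_{2t}^{2t}\le C_1^{2t}|A_t|$ for an absolute constant $C_1$, and the expected number of singular values of $T$ above $eC_1$ is at most $|A_t|e^{-2t}$.

Require the vector $(\sqrt{t+\lambda_{jt}}\,g_j)_j$ to be orthogonal to the corresponding right singular vectors. Then
\[
\sum_{i\in A_t}(Zg)_i^2\le\frac{(eC_1)^2}{t^2}\sum_j(t+\lambda_{jt})g_j^2 .
\]
Let $U_0$ be defined by these linear constraints for all $t$. Summing over $t$ and using \eqref{levels} proves both claims.
\end{proof}

The next lemma is the central step. It says that, outside a few directions, every vector that is nearly preserved by GNW is also large under the NW matrix.

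\begin{lemma}[\textbf{Comparison with NW}]\label{compare}
There is a random subspace $U\subseteq\mathbb R^m$ with
\[
\E_X\codim U\le C\eta\|W\|_F^2+C_\eta\Gamma
\]
such that every $g\in U$ satisfies
\begin{align}
\|g\|&\le\|M^{1/2}g\|+(1+\eta)\|Wg\|,\label{key1}\\
\sum_{j\in J}g_j^2&\le C\eta^2\big(g^\top Mg+\|g\|^2\big).\label{key2}
\end{align}
\end{lemma}

\begin{proof}
Let $\Theta=\diag(\theta_1,\dots,\theta_m)W$, where
\[
\theta_i=|\delta_i/D_i-1|\,\II(i\text{ regular})+\II(i\in J\setminus F).
\]
For regular $i$ we have $|\delta_i/D_i-1|\le20|D_i-\delta_i|/\delta_i$, and $D_i$ has conditional variance at most $\delta_i$. With Lemma \ref{faults} this gives $\E_X\theta_i^2\le C\eta^5$. The expected number of singular values of $\Theta$ above $\eta^2$ is therefore at most $\eta^{-4}\E_X\|\Theta\|_F^2\le C\eta\|W\|_F^2$.

Let $U$ consist of the $g\in U_0$ that vanish on $F$ and are orthogonal to the right singular vectors for these singular values. Its codimension is as stated. Fix $g\in U$ and write
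\[
\err=Q_2(g)+Q_3(g)+\eta^4\|g\|^2,
\]
so that $\|\Theta g\|^2\le\err$.

\emph{Step 1: hubs.} From $g_j^2\le2(g_j-g_i)^2+2g_i^2$ we get
\begin{equation}\label{load}
\sum_ju_jg_j^2=\sum_{i:\,D_i>\ell}D_i^{-2}\sum_{j\sim i}g_j^2\le2Q_2(g)+2\|g\|^2/\ell\le2\err .
\end{equation}
Since $g$ vanishes on $F$, Lemma \ref{fluct} and \eqref{offF} now give $\|Zg\|^2\le C\err$.

\emph{Step 2: regular rows.} For regular $i$,
\[
(Pg-Wg)_i=(\delta_i/D_i-1)(Wg)_i+(\delta_i/D_i)(Zg)_i .
\]
Consequently
\begin{equation}\label{regular}
\sum_{i\text{ regular}}(Pg-Wg)_i^2\le2\|\Theta g\|^2+800\|Zg\|^2\le C\err .
\end{equation}

\emph{Step 3: the set $J_2$.} A node $j\in J_2\setminus F$ has a starved neighbour. By (F1) and (F2), it is itself regular. Write $g_j=(g-Pg)_j+(Pg-Wg)_j+(Wg)_j$ and note that $\theta_j\ge1$. Then \eqref{regular} gives
\begin{equation}\label{J2}
\sum_{j\in J_2}g_j^2\le3Q_3(g)+C\err+3\|\Theta g\|^2\le C\err .
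\end{equation}

\emph{Step 4: starved rows.} By Jensen's inequality,
\[
\sum_{i\text{ starved}}(Pg)_i^2\le\sum_j\tau_jg_j^2,\qquad \tau_j=\sum_{i\sim j,\ i\text{ starved}}\frac1{D_i}.
\]
Let $j\notin F$, so that $\tau_j\le z_j\le C(1+u_j)$. If $u_j>1$, then $\tau_j\le Cu_j$. If $j\in J_2$, then $\tau_j\le C$. In the remaining case, $u_j\le1$ and every neighbour of $j$ has degree above $\ell$, so $\tau_j\le C/\ell$. By \eqref{load} and \eqref{J2},
\begin{equation}\label{starved}
\sum_{i\text{ starved}}(Pg)_i^2\le C\err .
\end{equation}

\emph{Step 5: conclusion.} Nodes of $J_1\setminus F$ are starved. Writing $g_j=(g-Pg)_j+(Pg)_j$ for these nodes and using \eqref{J2} and \eqref{starved}, we get $\sum_{j\in J}g_j^2\le C\err$. This implies \eqref{key2}.

If $i$ is light or swollen, then $(Pg)_i=0$ by (F1). Hence \eqref{regular} and \eqref{starved} give $\|Pg\|\le\|Wg\|+C\sqrt\err$. By the triangle inequality and Cauchy-Schwarz,
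\begin{align*}
\|g\|&\le\sqrt{Q_1(g)}+C\sqrt{Q_2(g)+Q_3(g)}+\|Wg\|+C\eta^2\|g\|\\
&\le\sqrt{1+C^2\eta^2}\,\sqrt{Q(g)}+\|Wg\|+C\eta^2\|g\| .
\end{align*}
For $\eta\le\eta_0$ this yields $\|g\|\le(1+\eta)(\sqrt{Q(g)}+\|Wg\|)$, which is \eqref{key1}.
\end{proof}

\section{Bias and Variance Bounds}\label{variance}
Applying the rule \eqref{sgnw} at every node in turn gives the matrix
\[
G=H-\diag(H_{11},\dots,H_{mm})(I-P).
\]
Its diagonal is zero, and $\SGNW=(GY)_m$. We first show that the filled-in label has little weight outside $J$. This holds on every graph.

\begin{lemma}\label{diagonal}
If $i\notin J$, then $H_{ii}^2\le C\eta$.
\end{lemma}

\begin{proof}
Since $H_{ii}^2\le(H^2)_{ii}$, it suffices to bound the latter. We use
\begin{equation}\label{young}
(x+y)^2\le(1+\eta)x^2+2y^2/\eta .
\end{equation}
Apply this to $g_i=(g-Pg)_i+(Pg)_i$, where $(Pg)_i^2\le\|g\|^2/\ell$. Apply it also to $g_i=(g_i-g_j)+g_j$ for each neighbour $j$ of degree above $\ell$. For all $g$ we get
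\[
g_i^2\le(1+\eta)Q_1(g)+2\eta^3\|g\|^2,\qquad u_ig_i^2\le(1+\eta)Q_2(g)+2\eta^7\|g\|^2 .
\]
Set $w=1+\eta^{-3}u_i$ and $T=(M+\eta I)/w$. These inequalities imply $g_i^2\le g^\top Tg$. Taking $g=T^{-1}e_i$, where $e_i$ is the $i$th coordinate vector, gives $(T^{-1})_{ii}\le1$.

Suppose $u_i>1$. Since $H^2\preceq2(M+\eta I)^{-1}$, we have $(H^2)_{ii}\le2/w\le2\eta^3$.

Suppose $u_i\le1$. Since $i\notin J$, it has no neighbour in $J_1$, and
\[
Q_1(e_i)=1+u_i,\qquad Q_2(e_i)=D_i^{-1}+u_i,\qquad Q_3(e_i)\le u_i .
\]
Thus $Q(e_i)\le(1+2\eta)w$ and $T_{ii}\le1+C\eta$. For $\lambda\ge0$ and $y=(\lambda+\eta)/w$ we have $\sqrt\lambda\ge\sqrt y-\sqrt\eta$, so
\[
(1-\sqrt\lambda)_+^2\le2(1-\sqrt y)_+^2+2\eta\le2(y+y^{-1}-2)+2\eta .
\]
Applying this to the eigenvalues of $M$ gives $(H^2)_{ii}\le2(T_{ii}+(T^{-1})_{ii}-2)+2\eta\le C\eta$.
\end{proof}

\begin{theorem}[\textbf{Bias of GNW, variance of NW}]\label{fixed}
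For every graph and every $g\in\mathbb R^m$,
\begin{equation}\label{biasG}
\|Gg-g\|^2\le(1+C\sqrt\eta)\,Q(g).
\end{equation}
For every symmetric matrix of edge probabilities,
\begin{equation}\label{varG}
\E_X\|G\|_F^2\le(1+C\eta)\|W\|_F^2+C_\eta\Gamma .
\end{equation}
\end{theorem}

\begin{proof}
We have $(I-H)^2\preceq M$, so $\|Hg-g\|\le(1+\eta)\sqrt{Q(g)}$. By Lemma \ref{diagonal} and $0\le H_{ii}\le1$,
\[
\|Gg-Hg\|^2\le C\eta Q_1(g)+Q_3(g)\le C\eta Q(g).
\]
This proves \eqref{biasG}.

Let $q=\codim U$, and let $1\ge\omega_1\ge\dots\ge\omega_m\ge0$ be the eigenvalues of $H$. Suppose $\omega_{q+r}>0$. The span of the first $q+r$ eigenvectors meets $U$ in a subspace of dimension at least $r$. On this subspace $\|M^{1/2}g\|\le(1-\omega_{q+r})\|g\|$, so \eqref{key1} gives $(1+\eta)\|Wg\|\ge\omega_{q+r}\|g\|$. By the min-max principle, $\omega_{q+r}$ is at most $1+\eta$ times the $r$th largest singular value of $W$. Hence
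\begin{equation}\label{frobH}
\|H\|_F^2\le q+(1+\eta)^2\|W\|_F^2 .
\end{equation}

Denote rows by a single subscript. Choose an orthonormal basis $(v_r)$ with $Hv_r\in U$ for all but at most $q$ indices. Since $HMH\preceq H^2$, inequality \eqref{key2} gives
\begin{equation}\label{rowsJ}
\sum_{i\in J}\|H_i\|^2=\sum_r\sum_{i\in J}(Hv_r)_i^2\le q+C\eta^2\|H\|_F^2 .
\end{equation}
Finally,
\[
\|G_i\|\le\sqrt{\|H_i\|^2-H_{ii}^2}+H_{ii}\|P_i\|\le\|H_i\|\sqrt{1+\|P_i\|^2}.
\]
Here $\|P_i\|^2\le1$ for all $i$, and $\|P_i\|^2\le\eta^4$ for $i\notin J$. By \eqref{rowsJ}, $\|G\|_F^2\le(1+C\eta^2)\|H\|_F^2+q$. Now \eqref{varG} follows from \eqref{frobH} and the bound on $\E_Xq$.
\end{proof}

\section{The Oracle Inequality}
We now average over the positions. Set
\[
\beta_n^2=\E\,b_n(X_m)^2,\qquad \R_0=\E(W\mathbf f-\mathbf f)_m^2,\qquad V_n=\E\|W_m\|^2 .
\]
The nodes are exchangeable, and the constructions of $G$, $J$ and $F$ commute with relabelling. Therefore $\E\|W\|_F^2=mV_n$, $\E\Gamma=m\bar\pi_n$, and
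\begin{equation}\label{risks}
\R(\NW)=\R_0+\sigma^2V_n,\qquad
\R(\SGNW)=\frac1m\E\big[\|G\mathbf f-\mathbf f\|^2+\sigma^2\|G\|_F^2\big].
\end{equation}

\begin{lemma}\label{penalty}
We have $m^{-1}\E Q(\mathbf f)\le(1+C\eta)\R_0+C_\eta(S_n+B^2\bar\pi_n)$.
\end{lemma}

\begin{proof}
Given $X_m=x$ and the set of neighbours of $m$, the positions of these neighbours are i.i.d.\ with law $\nu_x$. Hence
\[
\zeta=\big((P\mathbf f)_m-b_n(f,X_m)\big)\II(D_m>0)
\]
is centered given $(X_m,D_m)$, and $\E\zeta^2=S_n$. The residual $(P\mathbf f-\mathbf f)_m$ equals $b_n(X_m)+\zeta$ if $D_m>0$, and $-f(X_m)$ otherwise. It is at most $2B$ in absolute value. By exchangeability,
\begin{align*}
m^{-1}\E Q_1(\mathbf f)&\le\beta_n^2+S_n+B^2\pi_n,\\
m^{-1}\E Q_2(\mathbf f)&=\E\Big[\frac{b_n(X_m)^2+s_n^2(X_m)}{D_m}\II(D_m>\ell)\Big]\le\eta^4\beta_n^2+S_n,\\
m^{-1}\E Q_3(\mathbf f)&\le2\E[b_n(X_m)^2\II(m\in J\setminus F)]+2S_n+B^2\pi_n+4B^2\PP(m\in F)\\
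&\le C\eta^5\beta_n^2+2S_n+C_\eta B^2\bar\pi_n ,
\end{align*}
where the last line uses Lemma \ref{faults}. This proves the lemma with $\beta_n^2$ in place of $\R_0$. It remains to show that
\begin{equation}\label{proxy}
\beta_n^2\le(1+C\eta)\R_0+C_\eta(S_n+B^2\bar\pi_n).
\end{equation}

Condition on $X_m=x$, and denote this by $\E^x$ and $\PP^x$. If $d_n(x)<4/\eta$, then Jensen's inequality gives $b_n(x)^2\le4B^2\le4B^2e^{4/\eta}\,\E^xe^{-\delta_m}$.

Suppose $d_n(x)\ge4/\eta$. The denominator $\delta_m$ has mean $d_n(x)$ and variance at most $d_n(x)$. The sum $\sum_{j\le n}k(x,X_j)(f(X_j)-b_n(f,x))$ is centered, with variance at most $d_n(x)s_n^2(x)$. By Chebyshev's inequality, with probability at least $1-2\eta$ we have $\delta_m\ge d_n(x)/2$ and
\[
\big((W\mathbf f)_m-b_n(f,x)\big)^2\le\frac{4s_n^2(x)}{\eta\,d_n(x)} .
\]
Applying \eqref{young} on this event gives
\[
(1-2\eta)\,b_n(x)^2\le(1+\eta)\,\E^x(W\mathbf f-\mathbf f)_m^2+\frac{8s_n^2(x)}{\eta^2d_n(x)} .
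\]
By Cauchy-Schwarz, $d_n(x)\,\E^x[\II(D_m>0)/D_m]\ge\PP^x(D_m>0)^2\ge1/4$. Integrating over $x$ proves \eqref{proxy}.
\end{proof}

The last lemma replaces $\bar\pi_n$ by the true probability of isolation.

\begin{lemma}\label{isolation}
For every $\omega>0$ there is $\kappa_0\ge1$, depending only on $\omega$, such that
\[
\bar\pi_n\le\omega V_n+e^{2\kappa_0}\pi_n\qquad\text{for all }n\ge4\kappa_0 .
\]
\end{lemma}

\begin{proof}
Condition on $X_m=x$ and drop $x$ from $c_n(x)$ and $d_n(x)$. Put $\kappa=n\int k(x,z)^2\mu(dz)$, so that $nc_n^2\le\kappa\le d_n$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get $\E^xe^{-\delta_m}\le e^{-d_n+\kappa/2}$.

If $\kappa\le\kappa_0$, then $c_n\le1/2$ and
\[
\PP^x(D_m=0)=(1-c_n)^n\ge e^{-nc_n-nc_n^2}\ge e^{-2\kappa_0}\,\E^xe^{-\delta_m}.
\]
For any value of $\kappa$, independence and Jensen's inequality give
\begin{equation}\label{Vlower}
\E^x\|W_m\|^2\ge n\,\E^x\frac{k_{m1}^2}{(1+\sum_{j=2}^nk_{mj})^2}\ge\frac{\kappa}{(1+d_n)^2}.
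\end{equation}
If $\kappa>\kappa_0$, then $d_n>\kappa_0$ and $\E^xe^{-\delta_m}\le e^{-d_n/2}$. For $\kappa_0$ large enough, this is at most $\omega(1+d_n)^{-2}\le\omega\,\E^x\|W_m\|^2$. Integrating over $x$ completes the proof.
\end{proof}

\begin{theorem}[\textbf{Oracle inequality}]\label{main}
Let $0<\eta\le\eta_0$. For every $n$, every LPM and every $f$ with $\|f\|_\infty\le B$,
\begin{equation}\label{main1}
\R(\SGNW)\le(1+C\sqrt\eta)\,\R(\NW)+C_\eta\big(S_n+(B^2+\sigma^2)\bar\pi_n\big).
\end{equation}
If $\sigma>0$, there are $C'$ and $n_0$, depending only on $\eta$, $B$ and $\sigma$, such that for $n\ge n_0$
\begin{equation}\label{main2}
\R(\SGNW)\le(1+C\sqrt\eta)\,\R(\NW)+C'(S_n+\pi_n).
\end{equation}
\end{theorem}

\begin{proof}
Inserting Theorem \ref{fixed} and Lemma \ref{penalty} into \eqref{risks} gives \eqref{main1}. For \eqref{main2}, apply Lemma \ref{isolation} with $\omega$ so small that $C_\eta(B^2+\sigma^2)\omega\le\eta\sigma^2$, and use $\sigma^2V_n\le\R(\NW)$.
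\end{proof}

\begin{remark}
Theorem \ref{fixed} also applies to percolation on a deterministic graph. Suppose the graph has minimum degree $\Lambda\ge1$, and carries a signal $g$ with $|g_i|\le B$ and $|g_i-g_j|\le\omega$ along edges. Keep each edge with probability $\alpha$. Then $\|W\|_F^2\le m/\Lambda$, $\Gamma\le me^{-\alpha\Lambda}$ and $\E Q(g)\le C_\eta m(\omega^2+B^2e^{-\alpha\Lambda})$. The leave-one-out risk of SGNW, averaged over the nodes, is thus at most
\[
(1+C\eta)\frac{\sigma^2}\Lambda+C_\eta\big(\omega^2+(B^2+\sigma^2)e^{-\alpha\Lambda}\big).
\]
The leading noise term involves the degree \emph{before} percolation.
\end{remark}

\chapter{Rates and Optimality of SGNW}\label{rates}

We now ask what Theorem \ref{main} gives for the kernels \eqref{conv}, and whether another estimator could satisfy a better inequality. In the lower bounds, an estimator is any function of the graph and of $Y_1,\dots,Y_n$. It may be designed with knowledge of $\mu$ and $k$. Throughout this chapter $\eta$ and $\sigma>0$ are fixed. The constants $c$ and $C'$ may depend on all fixed parameters, but not on $n$, $\alpha_n$ or $h_n$.

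\section{Integrated risk for convolutional kernels}
Let the latent space be $\mathbb R^d$ or the unit torus $\mathbb T^d$. The following conditions are implied by those used in \cite{Gjo} for densities bounded from below.

\begin{assumption}\label{aK}
The kernel is \eqref{conv}, where $0<\alpha_n\le1$, $K$ is even, and $\frac12\II(\|z\|\le M_1)\le K(z)\le\II(\|z\|\le M_2)$ for some $M_1,M_2>0$.
\end{assumption}
\begin{assumption}\label{af}
For all $x,z\in\supp\mu$ we have $|f(x)|\le B$ and $|f(x)-f(z)|\le L\|x-z\|^a$, where $B,L>0$ and $0<a\le1$.
\end{assumption}
\begin{assumption}\label{amu}
There are $c_0,r_0>0$ such that every ball of radius $r\le r_0$ centered in $\supp\mu$ has mass at least $c_0r^d$.
\end{assumption}

\begin{corollary}\label{geometric}
Suppose that Assumptions \ref{aK}, \ref{af} and \ref{amu} hold, $M_1h_n\le r_0$ and $n\ge n_0$. Then
\[
\R(\SGNW)\le C'\Big(h_n^{2a}+\frac1{nh_n^d}+\pi_n\Big),\qquad \pi_n\le\exp(-cn\alpha_nh_n^d).
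\]
\end{corollary}

\begin{proof}
On $\supp\mu$ we have $d_n(x)\ge cn\alpha_nh_n^d$, which bounds $\pi_n$, and $s_n^2(x)\le L^2(M_2h_n)^{2a}$. A binomial variable $N$ satisfies $\E(1+N)^{-1}\le1/\E N$. Hence
\begin{equation}\label{Sgeom}
S_n\le C'h_n^{2a}\min\{1,(n\alpha_nh_n^d)^{-1}\}.
\end{equation}
Let $N$ count the labelled nodes within distance $M_1h_n$ of $X_m$. If $N\ge1$, then $\|W_m\|^2\le\max_jW_{mj}\le2/N$ and $|(W\mathbf f-\mathbf f)_m|\le L(M_2h_n)^a$. Therefore
\[
\R(\NW)\le L^2(M_2h_n)^{2a}+4(B^2+\sigma^2)\,\E(1+N)^{-1}\le C'\big(h_n^{2a}+(nh_n^d)^{-1}\big).
\]
The result follows from \eqref{main2}.
\end{proof}

\section{Lower bounds}
We first determine the minimax risk at the optimal bandwidth, for every level of percolation.

\begin{theorem}[\textbf{Minimax rate under percolation}]\label{minimax}
Let $\mu$ be uniform on $\mathbb T^d$, let the noise be Gaussian, and let Assumption \ref{aK} hold with $h_n=n^{-1/(2a+d)}$. Write $d_n=n\alpha_nh_n^d\int K$ for the expected degree. For large $n$, uniformly in $\alpha_n\in(0,1]$,
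\[
\inf_{\hat f}\sup_f\R(\hat f)\;\asymp\;\sup_f\R(\SGNW)\;\asymp\;n^{-\frac{2a}{2a+d}}+e^{-d_n},
\]
where $f$ ranges over the functions satisfying Assumption \ref{af}. In particular, the rate $n^{-2a/(2a+d)}$ is attainable if and only if
\[
d_n\ge\frac{2a}{2a+d}\log n-O(1).
\]
If $d_n-\frac{2a}{2a+d}\log n\to\infty$, then $\limsup_n\sup_f\R(\SGNW)/\R(\NW)\le1+C\sqrt\eta$.
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{geometric}, since $\pi_n\le e^{-d_n}$. Under the hypothesis of the last assertion, \eqref{Vlower} gives $\R(\NW)\ge c/(nh_n^d)$, while $S_n+\pi_n=o(1/(nh_n^d))$ by \eqref{Sgeom}. That assertion thus follows from \eqref{main2}.

A statistician who sees the positions can simulate the graph. The classical lower bound $cn^{-2a/(2a+d)}$ for regression with uniform design and Gaussian noise (\cite{Sto}, \cite[Theorem 3.2]{GKKW}) therefore applies. Its proof uses small bumps supported inside the unit cube, which are also admissible on the torus.

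It remains to prove the bound $ce^{-d_n}$, and we may assume $d_n\le\log n$. Then $\alpha_n\le1/2$ and $\alpha_nd_n\le1/4$ for large $n$. Put $\Pi(x)=\prod_{j\le n}(1-k(x,X_j))$. The sum $\sum_{j\le n}k(x,X_j)$ has mean $d_n$ and variance at most $\alpha_nd_n$. With probability at least $3/4$ it is at most $d_n+1$, and then
\[
\Pi(x)\ge e^{-(1+\alpha_n)(d_n+1)}\ge e^{-d_n-2}.
\]
Take $f(x)=c\cos(2\pi x_1)$ with $c$ small, and let $x'=x+(\frac12,0,\dots,0)$, so that $f(x')=-f(x)$. Let $y$ be the output of the estimator when node $m$ is isolated. It is a function of the labels and the edges among the first $n$ nodes. Since $(y-f(x))^2+(y+f(x))^2\ge2f(x)^2$,
\begin{align*}
\R(\hat f)&\ge\int\E\big[\Pi(x)(y-f(x))^2\big]dx\\
&\ge\int\E\big[\min\{\Pi(x),\Pi(x')\}\big]f(x)^2dx\ge\tfrac12e^{-d_n-2}\int f^2 .\qedhere
\end{align*}
\end{proof}

Taking $d_n=\frac a{2a+d}\log n$ in this proof shows that $\pi_n$ cannot be removed from \eqref{main2}: every estimator has risk at least $c\pi_n$, while $\R(\NW)+S_n=o(\pi_n)$. The same is true of the other remainder.

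\begin{theorem}\label{Snecessary}
Let $\mu$ be uniform on $\mathbb T^1$, $K(z)=(1-|z|)_+^2$, $h_n=n^{-1/5}$, $\alpha_n=n^{-3/5}$ and $f(x)=\cos2\pi x$. Then $\R(\NW)+\pi_n=O(n^{-4/5})$ and $S_n=O(n^{-3/5})$. For large $n$, every estimator has risk at least $cn^{-3/5}$, even if it knows $f$.
\end{theorem}

\begin{proof}
The expected degree is $d_n=\frac23n^{1/5}$. Thus $\pi_n$ is negligible, and \eqref{Sgeom} bounds $S_n$. Since $K$ is even, $b_n(x)=O(h_n^2)$. Given $X_m=x$,
\[
|(W\mathbf f)_m-b_n(f,x)|\le\frac1{d_n}\Big|\sum_{j\le n}k_{mj}\big(f(X_j)-b_n(f,x)\big)\Big|+2\Big|\frac{\delta_m}{d_n}-1\Big| .
\]
Both terms have second moment $O(n\alpha_n^2h_n/d_n^2)=O(1/(nh_n))$. Also $V_n=O(1/(nh_n))$, as in Corollary \ref{geometric}. Hence $\R(\NW)=O(n^{-4/5})$.

For the lower bound, compare the positions $X_m=x$ and $X_m=x+s$, where $s=h_n/(6\sqrt{d_n})$. Given $X_1,\dots,X_n$, only the law of the edges at $m$ changes. The squared Hellinger distance between Bernoulli laws with means $u,v\le1/2$ is at most $2(\sqrt u-\sqrt v)^2$. The function $\sqrt K$ is $1$-Lipschitz, and only nodes in an interval of length $3h_n$ contribute. So the two laws of the data have squared Hellinger distance at most
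\[
6n\alpha_nh_n(s/h_n)^2=1/4,
\]
and total variation distance at most $1/2$. The pointwise risks at $x$ and $x+s$ therefore sum to at least $\frac14(f(x+s)-f(x))^2$. Integrating over $x$ gives $\R(\hat f)\ge cs^2\asymp n^{-3/5}$.
\end{proof}

\section{Pointwise risk}
The variance of GNW at a point $x$ is at least of order $\sigma^2/d_n(x)$ when $d_n(x)\ge1$ \cite{Gjo}. We have shown that this term can be avoided on average over $x$. At a prescribed point it can be unavoidable for all estimators, so Theorem \ref{main} has no pointwise version.

\begin{theorem}
Let the noise be Gaussian. For large $n$ there are an LPM, a point $x$ of positive mass with $d_n(x)\asymp\sqrt n$, and two regression functions bounded by $1$ with the following properties. For both functions, $s_n^2(x)=0$ and NW has pointwise risk $O(1/n)$ at $x$. Every estimator has pointwise risk at least $c\sigma^2/d_n(x)$ at $x$ for one of the two.
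\end{theorem}

\begin{proof}
Take three positions $x,+,-$, with $\mu(\{x\})=n^{-2}$ and the remaining mass split equally. Let $k(x,+)=k(+,x)=\alpha=n^{-1/2}$, and let $k=0$ otherwise. Let $f_\theta$ equal $\theta$ on $\{x,+\}$ and $-\theta$ at $-$, where $\theta=\pm\sigma/(2n^{1/4})$. At $x$, NW averages all labels from position $+$, which gives the first claims.

With probability at least $1-1/n$, no labelled node is at $x$. Given this event and $X_m=x$, the data reduce to $n$ i.i.d.\ pairs $(a_{mj},Y_j)$. Write $\mathcal N^e_\theta$ for the law of a pair whose first entry is $e$ and whose second is Gaussian with mean $\theta$ and variance $\sigma^2$. Each pair has law
\[
(1-\alpha)\frac{\mathcal N^0_\theta+\mathcal N^0_{-\theta}}2+\alpha\frac{\mathcal N^1_\theta+\mathcal N^0_{-\theta}}2 .
\]
The first component does not depend on the sign of $\theta$. By convexity, the Kullback-Leibler divergence between the two samples is at most $2n\alpha\theta^2/\sigma^2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, so one of the two risks is at least $c\theta^2$.
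\end{proof}

\section{Discussion}
\begin{remark}\textbf{The benchmark.}
Theorem \ref{main} compares SGNW with NW for the kernel that generated the graph. If that kernel has a poor bandwidth, the benchmark is poor too. Correcting the bandwidth, as \cite{GKBC} does for $\alpha_n=1$, is a separate problem, and we claim minimax optimality only in the setting of Theorem \ref{minimax}.
\end{remark}

\begin{remark}\textbf{The constants.}
We have not optimized $\eta_0$ or $C_\eta$. Discarding the light nodes makes our $C_\eta$ exponential in $\eta^{-5}$. The results thus identify rates and leading constants, and do not give useful numerical bounds for small graphs.
\end{remark}

\chapter*{Conclusion}
On any latent position model, observing random edges in place of their probabilities costs an arbitrarily small fraction of the integrated NW risk, plus terms of order $S_n$ and $\pi_n$. Both terms are necessary. The label noise divided by the degree, which dominates the risk of GNW on heavily percolated graphs, is not part of this cost. SGNW uses the whole graph and one missing label at a time. It would be interesting to find the corresponding remainders when only a vanishing fraction of the nodes is labelled.

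\end{document}
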